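# Abrupt Throughput Collapse in Finite Population ALOHA with Exponential Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unslotted ALOHA with finitely many users and variable packets can have zero throughput. We ask whether the throughput is lost gradually or all at once. We answer this for the model of Jelenković and Tan, in which collisions abort transmissions immediately, with $M$ users, arrival rate $\lambda$, backoff rate $\nu$ and exponential packet lengths of mean $1/\mu$. Let $\mu$ decrease to its critical value $\mu_c$. If $\lambda\ge\nu$ or $M=2$, the throughput is of order $\mu-\mu_c$. If $\lambda<\nu$ and $M=3$, it vanishes like $\exp(-\Theta(1/(\mu-\mu_c)))$, and we find the constant in the exponent when $\lambda\ge\nu/3$. If $\lambda<\nu$ and $M\ge4$, it jumps: it stays bounded away from zero for all $\mu\ge\mu_c$, the critical point included, and is zero for every $\mu<\mu_c$.

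## I. Introduction

In ALOHA [1], users transmit without coordination and repeat a collided packet after a random delay. A packet keeps its length when it is repeated. Hence, short packets leave quickly, while long ones stay behind and obstruct each other.

Jelenković and Tan [2] showed that this effect can destroy the throughput of a finite population. For packets whose tail has exponential decay rate $\mu$, they proved that the throughput is positive if $\mu>(M-1)\nu$, and zero if $\mu<(M-1)\nu$ and $\lambda\ge\nu$. They left the remaining region with $\lambda<\nu$ open. Their instability comes from a mean delay that diverges, so one might expect the throughput to fade continuously as the stability boundary is approached. To our knowledge, this expectation has not been examined.

We show that, for exponential packets, it is wrong precisely when $M\ge4$ and $\lambda<\nu$. In all cases the throughput is zero below a threshold $\mu_c$ and positive above it. With $\varepsilon=\mu-\mu_c$, the behavior at the threshold is as follows.

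| Case | $\mu_c$ | Throughput at $\mu_c$ | As $\varepsilon\downarrow0$ | Theorem |
|---|---|---|---|---|
| $\lambda\ge\nu$ | $(M-1)\nu$ | zero | $\Theta(\varepsilon)$ | IV.1 |
| $\lambda<\nu$, $M=2$ | $(\lambda+\nu)/2$ | zero | $\Theta(\varepsilon)$ | IV.1 |
| $\lambda<\nu$, $M=3$ | $\nu+\lambda$ | zero | $e^{-\Theta(1/\varepsilon)}$ | IV.2 |
| $\lambda<\nu$, $M\ge4$ | $(M-2)\nu+\lambda$ | **positive** | $\Theta(1)$ | III.1 |

Informally, suppose that $M-1$ long packets are waiting, and put $r=(M-2)\nu+\lambda$. A packet of length $x$ escapes at a rate of order $e^{-rx}$, and a longer one arrives at a rate of order $e^{-\mu x}$. At $\mu=r$ these rates are comparable for every $x$. The escapes then shift the power law exponent of the congestion periods by a fixed amount, and this shift disappears as soon as $\mu<r$. With four or more users, the shift is enough for stability.

Power laws caused by restarting a single job are studied in [3], and instability caused by restarts under processor sharing in [4]. Neither concerns the order of the transition. The jump also differs from the classical bistability of ALOHA [5] and the metastability of exponential backoff [6], since it is a discontinuity of the infinite horizon throughput of a fixed, small population. On the mathematical side, Lyapunov exponents that solve trigonometric equations are familiar for critical heavy-tailed chains in one dimension [7], and a discontinuity caused by a marginal, scale invariant interaction is known in long range percolation [8]. Our main new tool is Lemma III.1, which reduces the drift of all the waiting packets to a one-dimensional integral.

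From an engineering perspective, the jump means that the long run throughput need not approach zero before the system fails. For example, four users with $\lambda=1$, $\nu=2$ and $\mu=5$ have a positive throughput, and any increase of $\lambda$, $\nu$ or the mean packet length makes it zero.

The paper is organized as follows. Section II contains the model and preliminary bounds. Section III proves the jump, and Section IV treats the continuous transitions. Section V concludes, and two technical proofs are given in Section VI.

## II. Finite Population ALOHA with Exponential Packets

### A. Model Description

Each of $M\ge2$ users holds at most one packet. An empty user generates a packet at rate $\lambda>0$ and transmits it immediately. Packet lengths are i.i.d. copies of a variable $L$ with density $f(v)=\mu e^{-\mu v}$. If a second user starts during a transmission, both stop at once and become backlogged, as in the computations of [2]. A backlogged user retransmits the same packet at rate $\nu>0$.

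Let $S(t)$ be the number of packets delivered by time $t$. The throughput $\theta$ stands for either $\liminf S(t)/t$ or $\limsup S(t)/t$. Every statement about $\theta$ holds almost surely for both, from any initial state with finite packets. Put
$$n=M-1,\qquad R=n\nu,\qquad \Delta=\nu-\lambda,\qquad r_k=R-(M-k)\Delta,\qquad r=r_n=R-\Delta .$$
Define $\mu_c$ by the table above, and let $\varepsilon=\mu-\mu_c$. Unless stated otherwise, positive constants $c,C$ depend only on $M,\lambda,\nu$ and on fixed auxiliary parameters, and not on $\mu$.

We run the clock only while the channel is idle. The state is then the list $\mathbf x=(x_1\ge\dots\ge x_k)$ of backlogged lengths. We call $k$ the *level*, and call the system *full* if $k=M$. The state changes in three ways.

1. Packet $x_i$ departs at rate $\nu e^{-r_kx_i}$.
2. If $1\le k\le n$, one packet of length $v$ is inserted at rate $a(\mathbf x,v)f(v)\,dv$, where
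$$a(\mathbf x,v)=(M-k)\lambda\nu\Big[\frac1{r_k}\sum_{i=1}^k(1-e^{-r_kx_i})+\frac{k}{r_{k+1}}(1-e^{-r_{k+1}v})\Big].$$
The two terms correspond to a new packet interrupting an old one, and the reverse.
3. If $k<n$, two new packets $v,v'$ collide and are inserted, at rate at most $M\lambda f(v)f(v')\,dv\,dv'$.

Note that $a\le C$, and that $a\ge c$ for $v\ge1$. At level $n$,
$$a(\mathbf x,v)\le\bar a:=\lambda(1+R/r),\qquad a(\mathbf x,v)\to\bar a\quad\text{as }x_n,v\to\infty .$$

Transmissions start at a bounded rate, and each is dominated by an exponential time of rate $n(\lambda\wedge\nu)$. Thus, the ratio of real time to idle time eventually lies in $[1,C]$. Packets are generated at a rate in $[\lambda,C]$ when the system is not full, and not at all when it is full. Therefore, $\theta$ is within constant factors of the long run fraction of idle time in which the system is not full. All times below are idle times.

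The *censored chain* is obtained by removing the full periods. In this chain, an insertion that fills the system is followed immediately by the deletion of one packet, where length $x$ is chosen with probability proportional to $e^{-Rx}$. Its jump rates are bounded, and we denote its generator by $Q$.

### B. Throughput Bounds

**Proposition II.1.** *Suppose that a backlogged packet of length $x\ge1$ has mean remaining stay at least $m(x)$, whatever the state of the other users. Then*
$$\theta\le C\Big/\int_1^\infty m(x)f(x)\,dx .$$

*Proof.* Fix a user and $D>1$, and count only the stays of its packets with lengths in $[1,D]$. Each such packet becomes backlogged with probability at least $1-e^{-n(\lambda\wedge\nu)}$, and the counted stays have bounded conditional second moments. By the strong law for martingales, the first $k$ packets of this user take time at least $k\,(c\int_1^Dmf-o(1))$. Sum the resulting throughput bounds over the users and let $D\to\infty$. ∎

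**Proposition II.2.** *(a) If $\mu>R$, then $\theta\ge c(\mu-R)/\mu$.*

*(b) Let $\lambda<\nu$ and $\mu_c\le\mu\le2R$. Suppose that $V,W\ge0$ satisfy $QV\le b-W$ for a constant $b$. Assume that $V$ is bounded on bounded sets, $W\to\infty$ as $x_1\to\infty$, and $W\ge e^{(R-\mu_c)x_n}$ at level $n$. Then the empty state has a finite mean return time, and $\theta\ge c/(1+b)$.*

*Proof.* (a) A packet of length $L$ sees a total full time of at most $Ee^{RL}/\nu$, where $E$ is an independent standard exponential variable. These bounds are i.i.d. with mean $\mu/(\nu(\mu-R))$. The long run nonfull time per generated packet is at most $1/\lambda$. The claim follows from the strong law.

(b) Uniformize the censored chain. Each set $\{x_1\le D\}$, with the empty state included, is small, because successive departures lead to the empty state. By Foster's criterion and the associated moment bound [9, Theorems 11.3.4 and 14.3.7], the chain is positive Harris recurrent and its stationary law satisfies $\pi(W)\le b$.

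Let $w(\mathbf x)$ be the mean full time initiated per unit of time spent at $\mathbf x$. At level $n$,
$$w\le C\,\mathbb Ee^{R(L\wedge x_n)}\le Ce^{(R-\mu_c)x_n}.$$
At level $n-1$, $w\le C\,\mathbb Ee^{R(L\wedge L')}\le C$, where $L'$ is an independent copy of $L$ and we use $2\mu_c>R$. Elsewhere $w=0$. By the renewal reward theorem, the nonfull fraction is $1/(1+\pi(w))\ge c/(1+b)$. ∎

The next lemma covers the unstable side of the threshold.

**Lemma II.1.** *If $\lambda<\nu$ and $\mu<r$, then $S(t)\le t^{\mu/R+o(1)}$ almost surely. In particular, $\theta=0$.*

Its proof is given in Section VI.

## III. Stability at the Critical Point

In this section, $M\ge3$ and $\lambda<\nu$. Hence $\mu_c=r$, $r-\Delta>0$ and $\Delta<R/2$. We first build a Lyapunov function for level $n$, assuming $r\le\mu\le2R$.

Take a continuous function $\gamma:\mathbb R\to[r-\Delta,r]$ and numbers $0<s\le\Delta$, $X\ge0$. Define
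$$g(x)=\exp\int_0^x\gamma(y)\,dy,\qquad p(x)=\exp\int_X^{x\vee X}(s\wedge\gamma(y))\,dy,\qquad P_k=\prod_{i\le k}p(x_i),$$
with $P_0=1$. The functions $p$ and $g/p$ are nondecreasing, and $g(x)e^{-rx}$ is nonincreasing. For $k\ge1$, removing a packet cannot increase $P_k$. Inserting $v$ at a level $\ge k$ multiplies $P_k$ by $p(v\vee x_k)/p(x_k)$, and
$$\int_0^\infty\Big(\frac{p(v\vee x_k)}{p(x_k)}-1\Big)f(v)\,dv\le Ce^{-r(X\vee x_k)}.\tag{1}$$

At level $n$, define the smoothed minimum
$$z=-\frac1R\log\sum_{i=1}^ne^{-Rx_i}\in\Big[x_n-\frac{\log n}R,\;x_n\Big]$$
and the integral
$$J(\mathbf x)=\int_0^\infty a(\mathbf x,v)f(v)\,\frac{g(v)/g(z)-1}{1+e^{-R(v-z)}}\,dv .$$

**Lemma III.1.** *Suppose that, for some $C_0$, $z_0$ and $c_0\in(0,\nu)$,*
$$\int_0^\infty fg\le C_0,\qquad J(\mathbf x)\le(\nu-c_0)e^{-rz}\quad\text{whenever }z\ge z_0.\tag{2}$$
*Then there are $X_0,C_1$, depending only on $M,\lambda,\nu,c_0,C_0,z_0$, with the following property. For each $X\ge X_0$, some $U\ge0$, bounded on bounded sets, satisfies*
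$$QU\le-P_{n-1}\,g(x_n)e^{-rx_n}\ \text{ at level }n,\qquad QU\le C_1P_k\ \text{ at level }k<n .$$

*Proof.* At level $n$, let $h=P_n\,g(z)/p(z)$ and $P=P_{n-1}$. Set $h=P=0$ at lower levels.

If $v$ replaces $x_i$, the new smoothed minimum $z'$ is at most $v$, whereas $z\le x_i$. Therefore, $h$ is multiplied by
$$\frac{p(v)\,(g/p)(z')}{p(x_i)\,(g/p)(z)}\le\frac{p(v)\,(g/p)(v)}{p(z)\,(g/p)(z)}=\frac{g(v)}{g(z)},$$
and this bound does not depend on $i$. The probability that $v$ replaces some old packet is $1/(1+e^{-R(v-z)})$. The total departure rate is $\nu\sum_i e^{-rx_i}\ge\nu e^{-rz}$, since $r\le R$. Thus, at level $n$,
$$Qh\le h\,(J-\nu e^{-rz}).$$
When $z<z_0$, both $J$ and $h/P$ are bounded above, uniformly in $X$. Hence, by (2), there is a constant $A>0$, independent of $X$, such that
$$Qh\le-c_0he^{-rz}+A\nu e^{-rz}P .$$
Also, by (1),
$$QP\le-\nu e^{-rz}P+CPe^{-r(X\vee x_n)}.$$
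The monotonicity properties of $g$ and $p$ give
$$he^{-rz}\ge Pg(x_n)e^{-rx_n},\qquad e^{-r(X\vee x_n)}\le g(x_n)e^{-rx_n}/g(X).$$
Since $g(X)\ge e^{(r-\Delta)X}$, the function $U=(2/c_0)(h+AP)$ satisfies the first claim for all large $X$.

A jump from level $k<n$ to level $n$ leaves at least one new packet in the system. After this jump, $h$ and $P$ are at most $P_kg(v)g(v')$, where $g(v')$ is omitted for a single insertion. Integrating proves the second claim. ∎

To verify (2), substitute $v=z+y$:
$$e^{rz}J=e^{-\varepsilon z}\int_{-z}^\infty a(\mathbf x,z+y)\,\mu e^{-\mu y}\,\frac{g(z+y)/g(z)-1}{1+e^{-Ry}}\,dy.\tag{3}$$
For $y<0$, the integrand is nonpositive and has absolute value at most $\bar a\mu e^{(R-\mu)y}$. The limits of (3) are expressed through the beta integral
$$\psi(\delta):=\int_{-\infty}^\infty re^{-ry}\,\frac{e^{(r-\delta)y}-1}{1+e^{-Ry}}\,dy=\frac{\pi r}R\Big(\csc\frac{\pi\delta}R-\csc\frac{\pi\Delta}R\Big).\tag{4}$$
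On $(0,\Delta]$, $\psi$ decreases strictly from $\infty$ to $0$. For $t\ge0$, define $d(t)\in(0,\Delta)$ by
$$\bar a\,\psi(d(t))=\nu e^t.\tag{5}$$
The strict inequality $d(0)<\Delta$ is the shift of exponent mentioned in the Introduction.

**Theorem III.1.** *Let $M\ge4$ and $\lambda<\nu$. There is a constant $c=c(M,\lambda,\nu)>0$ such that*
$$\theta\ge c\quad\text{if }\mu\ge(M-2)\nu+\lambda,\qquad\qquad\theta=0\quad\text{if }\mu<(M-2)\nu+\lambda .$$

*Remark 1.* The jump can also be reached by tuning the protocol. For fixed $\lambda$ and $\mu>(M-1)\lambda$, the throughput is positive at $\nu=(\mu-\lambda)/(M-2)$ and zero for every larger $\nu$.

*Proof.* By Lemma II.1 and Proposition II.2(a), it remains to treat $\mu\in[r,2R]$. Fix
$$\delta\in(d(0),\Delta),\qquad\gamma\equiv r-\delta,\qquad s=\frac{\Delta+\delta}2,\qquad q\in(r-\Delta,\,r-s).$$
Since $r>2\Delta$, we have $p(x)=e^{s(x-X)^+}$.

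First, we check (2). Clearly $\int fg\le2R/\delta$, and (3) is at most $Ce^{-\varepsilon z}$. If $z\to\infty$ and $\varepsilon\to0$, dominated convergence shows that the integral in (3) tends to $\bar a\psi(\delta)\in(0,\nu)$. Hence, $\limsup e^{rz}J\le\bar a\psi(\delta)$ along every sequence with $z\to\infty$ and $\mu\in[r,2R]$. This proves (2) uniformly in $\mu$. Let $U$ be given by Lemma III.1.

Next, we treat the lower levels. For $1\le k<n$, define
$$\varphi_k=P_k\,(A_k+e^{qx_k})$$
at levels $\ge k$, and $\varphi_k=0$ below. We will choose the constants $A_k\ge1$ first, and then $X\ge X_0$ so that all $A_k\le e^{qX}$. Under this condition, the constants $C$ in the drift bounds below do not depend on $X$ or on the $A_k$.

A removal cannot increase $\varphi_k$. At a level $\ge k$, an insertion changes $\varphi_k$ only if $v>x_k$. By (1) and $q+s<r$, the increase integrated against $f$ is at most
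$$P_k\Big[CA_ke^{-r(X\vee x_k)}+\int_{x_k}^\infty e^{s(v-x_k)+qv}f(v)\,dv\Big]\le CP_ke^{-(r-q)x_k}\le CP_ke^{-\delta x_k}.\tag{6}$$
Thus, at level $n$, $\sum_kQ\varphi_k\le C_2P_{n-1}e^{-\delta x_n}$ for some $C_2$. Setting $V=(C_2+1)U+\sum_k\varphi_k$, we obtain
$$QV\le-P_{n-1}e^{-\delta x_n}\qquad\text{at level }n.\tag{7}$$

Now consider a level $j<n$. For $k\le j$, the insertions contribute at most $CP_j$ to $Q\varphi_k$; for a double insertion, apply (6) twice and use (1). For $k>j$, the value of $\varphi_k$ after an insertion is at most $P_j\,p(v)p(v')(A_k+e^{q(v\vee v')})$, with $v'=0$ for a single insertion. Its mean is at most $CA_kP_j$. Finally, a departure of $x_j$ sets $\varphi_j$ to zero, and $r_j\le r-\Delta$. Hence, $QV$ is bounded above at the empty state, and for $1\le j<n$,
$$QV\le P_j\Big[C\Big(1+\sum_{k>j}A_k\Big)-\nu\inf_{y\ge0}e^{-(r-\Delta)y}(A_j+e^{qy})\Big].$$
Because $q>r-\Delta$, the infimum tends to infinity with $A_j$. Choose $A_{n-1},\dots,A_1$, in this order, so that $QV\le-P_j$ at each of these levels. Then fix $X$.

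Since $M\ge4$, the product $P_{n-1}$ has at least two factors. As $2s-\delta=\Delta$,
$$P_{n-1}e^{-\delta x_n}\ge e^{-2sX}e^{s(x_1+x_2)-\delta x_n}\ge e^{-2sX}e^{s(x_1-x_n)+\Delta x_n}.$$
Together with (7) and $R-\mu_c=\Delta$, this shows that Proposition II.2(b) applies to $e^{2sX}V$, with $b$ independent of $\mu$. ∎

## IV. Continuous Decay of the Throughput

For the upper bounds with $\lambda<\nu$, we assume $r\le\mu\le(\mu_c+R)/2$. At level $n$ of the censored chain, a given packet of length at least $x$ is then removed at rate at most
$$\nu e^{-rx}+\bar a\int_0^\infty f(v)\,(1\wedge e^{-R(x-v)})\,dv\le Ce^{-rx}.\tag{8}$$

**Lemma IV.1.** *Let $\lambda<\nu$, $r\le\mu\le(\mu_c+R)/2$ and $x\ge1$. If $n$ backlogged packets have length at least $x$, then each of them has mean remaining stay at least $ce^{(R+r-\mu)x}$.*

*Proof.* If the remaining user holds a packet shorter than $x$, that packet leaves first with probability at least $1/M$. At level $n$, a packet of length at least $x$ is inserted at rate at least $ce^{-\mu x}$. By (8), this happens before any of the $n$ packets leaves with probability at least $ce^{(r-\mu)x}$. Once all $M$ lengths are at least $x$, the mean time to the next departure is at least $e^{Rx}/(M\nu)$. ∎

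### A. Linear Decay

**Theorem IV.1.** *Suppose that $\lambda\ge\nu$ or $M=2$. Then $\theta=0$ for $\mu\le\mu_c$ and $\theta>0$ for $\mu>\mu_c$. For small $\varepsilon>0$, $c\varepsilon\le\theta\le C\varepsilon$.*

*Proof.* If $\lambda\ge\nu$, then $r_k\ge R$ for all $k$. Apply Proposition II.1 with $m(x)=e^{Rx}/\nu$, and Proposition II.2(a).

Now let $M=2$ and $\lambda<\nu$, so that $R+r=2\mu_c$. Lemma II.1 covers $\mu<r$. For $r\le\mu\le(\mu_c+R)/2$, Lemma IV.1 gives $m(x)f(x)\ge ce^{-2\varepsilon x}$, and Proposition II.1 yields the upper bounds.

For $\mu_c<\mu\le2R$, take $V=e^{\mu_cx_1}/\nu$ at level 1 and $V=0$ at level 0. Since $\mathbb Ee^{\mu_cL}=\mu/\varepsilon$, we have $QV\le C/\varepsilon$ at level 0 and $QV\le C/\varepsilon-e^{(R-\mu_c)x_1}$ at level 1. Proposition II.2 completes the proof. ∎

### B. An Essential Singularity for Three Users

Let $M=3$ and $\lambda<\nu$, so that $r-\Delta=r_1=2\lambda$. Solving (5) gives
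$$d(t)=\frac{2\nu}\pi\arcsin\left(\Big[\sec\frac{\pi\lambda}{2\nu}+\frac{2\nu^2e^t}{\pi\lambda(3\nu+\lambda)}\Big]^{-1}\right).$$
Define the finite positive constants
$$K=\int_0^\infty d(t)\,dt,\qquad K'=K+\int_0^\infty(d(t)-2\lambda)^+dt .$$

The upper bound on $\theta$ uses the following quantity. Tag a packet of length $x\ge2$. Let $\tau$ be the first time at which it leaves or another packet of length at least $x$ is present. Starting from $(x,v)$, let $u(v)$ be the mean time spent at level 2 before either $\tau$ or a visit to level 1. Set
$$T(x)=\int_0^xa((x),v)f(v)u(v)\,dv .$$
Restricting to $v\in[1,2)$ shows that $T(x)\ge c$ for $r\le\mu\le2R$. Near the critical point, $T$ is much larger.

**Lemma IV.2.** *Fix $B>0$ and $\eta\in(0,1)$. For all small $\varepsilon>0$ and all $x\ge2B/\varepsilon$,*
$$T(x)\ge c\exp\Big(\frac{1-\eta}\varepsilon\int_0^Bd(t)\,dt\Big).$$

Its proof is given in Section VI.

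**Theorem IV.2.** *Let $M=3$ and $\lambda<\nu$. Then $\theta=0$ for $\mu\le\nu+\lambda$ and $\theta>0$ for $\mu>\nu+\lambda$. As $\varepsilon\downarrow0$,*
$$e^{-(K'+o(1))/\varepsilon}\le\theta\le e^{-(K-o(1))/\varepsilon}.$$

*Remark 2.* Always $K\le K'\le2K$. If $\lambda\ge\nu/3$, then $d(t)<\Delta\le2\lambda$. In that case $K'=K$ and $\varepsilon\log(1/\theta)\to K$.

*Proof.* First, we prove the *lower bound*. By Proposition II.2(a), we may assume $r<\mu\le2R$. Suppose that $\gamma$ satisfies (2) and that
$$\Lambda:=\int_0^\infty\big[r-\gamma(y)+(\Delta-\gamma(y))^+\big]\,dy<\infty .$$
Apply Lemma III.1 with $s=\Delta$ and $X=X_0$. Put $V=U+\nu^{-1}(C_1+1)e^{rx_1}$, with $V=0$ at the empty state.

Insertions contribute at most $C/\varepsilon$ to the drift of the second term. At level 1, departures contribute $-(C_1+1)e^{\Delta x_1}$, while $QU\le C_1e^{\Delta x_1}$. At level 2,
$$-QU\ge p(x_1)g(x_2)e^{-rx_2}\ge e^{-\Delta X-\Lambda}e^{\Delta x_1}.$$
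Applying Proposition II.2(b) to $e^{\Delta X+\Lambda}V$, we obtain
$$\theta\ge c\,\varepsilon e^{-\Lambda}.\tag{9}$$
Here the constants also depend on those in (2).

For $\gamma\equiv r$, we have $\int fg=\mu/\varepsilon$, and (3) is at most $\bar a\mu e^{-\varepsilon z}/\varepsilon$. Thus (2) holds for each fixed $\varepsilon>0$, which proves $\theta>0$.

For the asymptotic bound, fix $0<\eta<\Delta-d(0)$ and take
$$d_\eta(t)=d(t)+\eta e^{-t/2},\qquad\gamma(y)=r-d_\eta(\varepsilon y^+).$$
Then $\Lambda\le(K'+4\eta)/\varepsilon$. For $y,z\ge0$ and $\beta=\eta e^{-(\varepsilon z+1)/2}$,
$$e^{-\mu y}g(z+y)/g(z)\le\exp\big(-\varepsilon y-\beta(y\wedge\varepsilon^{-1})\big).$$
The right side has integral at most $1/\beta$ over $[0,1/\varepsilon]$, and at most $e^{-\beta/\varepsilon}/\varepsilon\le1/\beta$ over $[1/\varepsilon,\infty)$. It follows that $\int fg\le C$ and $e^{rz}J\le Ce^{-\varepsilon z/2}$.

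Consider a sequence with $\varepsilon\to0$, $z\to\infty$ and $\varepsilon z\to t\in[0,\infty]$. If $t=\infty$, then $\limsup e^{rz}J\le0$. If $t<\infty$, the part of (3) with $y>1/\varepsilon$ vanishes, and dominated convergence gives
$$e^{rz}J\to e^{-t}\bar a\,\psi(d_\eta(t))<\nu .$$
Hence, (2) holds with fixed constants for all small $\varepsilon$. Use (9) and let $\eta\downarrow0$.

Next, we prove the *upper bound*. By Lemma II.1, we may assume that $\varepsilon\ge0$ is small. Let $\rho$ be the probability that $\tau$ occurs because another packet of length at least $x$ is present. If one is present initially, then $\rho=1$. If the system is full with two shorter packets, one of them leaves first with probability at least $2/3$. It therefore suffices to bound $\rho$ from nonfull states.

Let $t_k<\infty$ be the mean time spent at level $k$ before $\tau$. Integrating the transition rates up to $\tau$ gives
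$$\rho\ge ce^{-\mu x}t_2,\qquad t_2\ge T(x)\,t_1,\qquad1-\rho\le Ce^{-r_1x}t_1+Ce^{-rx}t_2 .$$
The last inequality uses (8) at level 2. At level 1, it includes deletion after a double insertion, which has rate at most $Ce^{-Rx}\,\mathbb Ee^{R(L\wedge L')}\le Ce^{-Rx}$. Combining the three inequalities yields
$$\rho\ge ce^{-\varepsilon x}\big(1\wedge T(x)e^{-\Delta x}\big).$$
By Lemma IV.1, Proposition II.1 applies with
$$m(x)f(x)\ge ce^{-3\varepsilon x}\big(e^{\Delta x}\wedge T(x)\big),\qquad x\ge2 .$$
At $\varepsilon=0$ the integral diverges, so $\theta=0$. For $\varepsilon>0$, integrate over $[2B/\varepsilon,\,2B/\varepsilon+1]$. Lemma IV.2 and $d(t)<\Delta$ give
$$\theta\le C\exp\Big(-\frac{1-\eta}\varepsilon\int_0^Bd(t)\,dt\Big).$$
Since $B$ and $\eta$ are arbitrary, the proof is complete. ∎

## V. Concluding Remarks and Further Extensions

For exponential packets, we have determined the order of the transition to zero throughput for all $M$, $\lambda$ and $\nu$. The thresholds found along the way also bear on the conjecture in Section III of [2] that small $\lambda$ gives positive throughput whenever $M\mu>(M-1)\nu>\mu$. For exponential packets, it holds when $M=2$ and fails for every $M\ge3$.

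Several questions remain. We have not computed the size of the jump. For three users with $d(0)>2\lambda$, which requires $\lambda<\nu/3$, our bounds on the constant in the exponent do not match, although they are within a factor of two. Finally, the proofs use the exact exponential law, and we make no claim about the critical point under the weaker logarithmic tail condition of [2].

## VI. Proofs of Lemmas II.1 and IV.2

*Proof of Lemma II.1.* Here constants may depend on $\mu$. Put $\alpha=\mu/R$ and $\kappa=1-\alpha$. The assumption $\mu<r$ means that $\kappa>\Delta/R$.

Let $\Sigma_j$ be the system with $j$ ordinary users and $M-j$ users holding packets of infinite length. Let $\ell_{j,i}(t)$ be the supremum, over initial states of $\Sigma_j$, of the mean time in $[0,t]$ during which at least $i$ users are empty. We prove by induction on $j$ that
$$\ell_{j,i}(t)\le t^{(1-i\kappa)^++o(1)},\qquad1\le i\le j.\tag{10}$$
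The case $j=0$ is vacuous. Assume (10) for $j-1$, and consider $\Sigma_j$.

*Step 1: long packets rarely leave early.* Give each packet of length $x$ an independent exponential lifetime $H$ of rate $\nu e^{-Rx}$. A backlogged packet leaves when its age reaches $H$. While $i\ge1$ users are empty, it also leaves at the additional rate $\nu(e^{-(R-i\Delta)x}-e^{-Rx})$. This reproduces the departure rates. Let $H'\le H$ be the actual stay, with $H'=0$ after a successful first attempt.

Until it leaves, a packet affects the other users exactly as an infinite packet would, so they evolve as in $\Sigma_{j-1}$. Divide its stay into blocks of length $e^{Rx}$. It survives $m$ blocks with probability at most $e^{-\nu m}$. Therefore, given its length and the past, the probability that $H'<H$ is at most
$$\chi(x)=1\wedge\Big(e^{-r_1x}+C\sum_{i=1}^{j-1}e^{-(R-i\Delta)x}\,\ell_{j-1,i}(e^{Rx})\Big).$$
Since $(1-i\kappa)^+<1-i\Delta/R$ for $1\le i\le n$, the induction hypothesis gives $\chi(x)\to0$ as $x\to\infty$.

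*Step 2: comparison with independent renewal processes.* Number the packets of an ordinary user $0,1,\dots$. Packet 0 is the initial one, and $H_0=H_0'=0$ if there is none. Let $I_k$ be the empty period preceding packet $k$, with $I_0=0$, so that $\mathbb EI_k\le1/\lambda$. The sequences $\sigma_k=H_0+\dots+H_k$ of different users are independent. The variables $H_1,H_2,\dots$ are i.i.d., and
$$\mathbb P[H_1>t]=\mathbb E\exp(-\nu te^{-RL})\sim\Gamma(1+\alpha)(\nu t)^{-\alpha}.$$
By the conditional Cauchy–Schwarz inequality, uniformly in $k\ge1$,
$$\mathbb E[(H_k-H_k')\wedge t]\le C\,\mathbb E\big[(e^{RL}\wedge t)\chi(L)^{1/2}\big]=o(t^{1-\alpha}).$$
For $k=0$, the corresponding bound is $C\sup_x(e^{Rx}\wedge t)\chi(x)^{1/2}=o(t)$. Hence, for fixed $B$ and $N=\lceil Bt^\alpha\rceil$, Markov's inequality shows that
$$\sum_{k\le N+1}(H_k-H_k'+I_k)<t\tag{11}$$
with probability tending to one, uniformly in the initial state.

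Fix an integer $m\ge0$. Suppose that (11) holds and $\sigma_N>(m+2)t$. Then the user can be empty at some time in $[mt,(m+1)t]$ only on the event
$$\mathcal E_m=\{\sigma_k\in[(m-1)t,(m+2)t]\text{ for some }k\ge0\}.$$
Moreover, $\mathbb P[\sigma_N\le(m+2)t]\le\mathbb P[H_1\le(m+2)t]^N$. The limit of this bound as $t\to\infty$ is arbitrarily small for large $B$.

*Step 3: a renewal estimate.* Let $F(s)=\sum_{k\ge0}\mathbb P[H_1+\dots+H_k\le s]$. The tail of $H_1$ implies $F(s)\asymp s^\alpha$ for $s\ge1$ [10, Section XIV.3]. A mixture of exponential laws has a decreasing failure rate, and such a law has a concave renewal function [11]. Thus, for $s\ge t\ge1$, the undelayed renewal process hits $[s,s+3t]$ with probability at most
$$\frac{F(s+4t)-F(s)}{F(t)}\le\frac{4tF(s)}{sF(t)}\le C(t/s)^\kappa .$$
Now let $m\ge4$ and condition on $H_0$. The values $H_0\le mt/2$ contribute at most $Cm^{-\kappa}$ to $\mathbb P[\mathcal E_m]$. On $(mt/2,(m+2)t]$, every exponential density is at most $2/(mt)$, and the conditional hitting probability has integral at most $Ctm^{1-\kappa}$. Larger values contribute nothing. Consequently, for all $m\ge0$ and $t\ge1$,
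$$\mathbb P[\mathcal E_m]\le C(1+m)^{-\kappa},$$
uniformly in the initial packet.

*Step 4: iteration over scales.* Fix an integer $N_0\ge2$. By Steps 2 and 3 and independence, the following holds for all large $t$, all $m<N_0$ and all initial states. The probability that at least $i$ users are empty at some time in $[mt,(m+1)t]$ is at most $C(1+m)^{-i\kappa}$, where $C$ does not depend on $N_0$. The strong Markov property at the first such time in each block gives
$$\ell_{j,i}(N_0t)\le C\,\ell_{j,i}(t)\sum_{m<N_0}(1+m)^{-i\kappa}.$$
Iterating,
$$\limsup_{t\to\infty}\frac{\log\ell_{j,i}(t)}{\log t}\le\frac{\log\big(C\sum_{m<N_0}(1+m)^{-i\kappa}\big)}{\log N_0}.$$
Letting $N_0\to\infty$ proves (10).

Finally, $\mathbb ES(t)\le M+C\ell_{M,1}(t)\le t^{\alpha+o(1)}$. Markov's inequality and the Borel–Cantelli lemma along $t=2^k$ give the almost sure bound. It also holds in real time, which is at least the idle time. ∎

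*Proof of Lemma IV.2.* Let $Y=B/\varepsilon$ and
$$g(y)=\exp\int_0^y\big[r-(1-\eta)d(\varepsilon v)\big]\,dv .$$
Let $\psi_D$ be the integral in (4) restricted to $(-\infty,D]$, minus $e^{-rD}$. As $D\to\infty$, $\psi_D\to\psi$ uniformly on compact subsets of $(0,\Delta]$. By (5), we can fix $D$ such that
$$\bar a\,\psi_D((1-\eta)d(t))>\nu e^t,\qquad0\le t\le B.\tag{12}$$
For small $\varepsilon$, we have $Y+D<x$.

Follow the second length $y$ in the censored chain on the states $(x,y)$, and stop when $y>Y$. Kill this process at a departure, at a deletion of the tagged packet, or at an insertion of length greater than $y+D$. Functions take the value zero after killing. Write $\mathcal A$ for its generator, and put $a_w=a((x,y),y+w)$ and $\omega=e^{-R(x-y)}$. For $y\le Y$,
$$e^{\mu y}\frac{\mathcal Ag(y)}{g(y)}=\int_{-y}^Da_w\,\mu e^{-\mu w}\,\frac{g(y+w)/g(y)-1-\omega}{1+e^{-Rw}+\omega}\,dw-\int_D^\infty a_w\,\mu e^{-\mu w}\,dw-\nu e^{\varepsilon y}\big(1+e^{-r(x-y)}\big).$$

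Let $\varepsilon\to0$, $y\to\infty$ and $\varepsilon y\to t\in[0,B]$. Since $x-y\ge Y\to\infty$, dominated convergence shows that the right side tends to $\bar a\psi_D((1-\eta)d(t))-\nu e^t$, which is positive by (12). Hence, there is a fixed $y_0$ such that $\mathcal Ag\ge0$ on $[y_0,Y]$ for all small $\varepsilon$ and all $x\ge2Y$.

It follows that $\hat g=(g-g(y_0))^+$ satisfies $\mathcal A\hat g\ge0$ on all of $(0,Y]$. The process is killed or stopped in finite time, and $\hat g\le g(Y+D)\le Cg(Y)$ along its path. Also, $\hat g\ge c$ on $[y_0+1,y_0+2]$. By optional stopping, a process started in this interval reaches $(Y,Y+D]$ with probability at least $c/g(Y)$.

From there, by (8), the total rate at which the state changes or $\tau$ occurs is at most $Ce^{-rY}$. Thus, for $v\in[y_0+1,y_0+2]$,
$$u(v)\ge\frac{c\,e^{rY}}{g(Y)}=c\exp\Big(\frac{1-\eta}\varepsilon\int_0^Bd(t)\,dt\Big).$$
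Integrating over these $v$ in the definition of $T(x)$ proves the lemma. ∎
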